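# Paired Particle Approximations of the Kushner–Stratonovich Equation: Beyond the Monte Carlo Rate without Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the filtering, on a fixed time interval, of a $p$-dimensional diffusion observed in independent white noise. The coefficients are bounded and Lipschitz, the initial law has a second moment, and the diffusion may be degenerate. We construct a system of $N$ weighted particles, with a stratified start, in which neighbouring particles share Gaussian increments with opposite signs. With $M$ time steps and a bounded number of selections, its mean error on bounded Lipschitz test functions is $O(M^{-1/2}+N^{-1/2-1/p})$ for $p\ge3$, and $O(M^{-1/2}+N^{-1+\varepsilon})$ for $p\le2$. For $p\ge3$, no random measure with $N$ atoms has a better worst-case order in $N$ when the law of the signal is not singular. An equally weighted version has order $N^{-1/2-1/(p+2)}$, which is minimax among equally weighted measures in every dimension.

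**Keywords:** nonlinear filtering, interacting particle systems, antithetic variables, degenerate diffusions, optimal rates.

**AMS codes:** 60G35, 93E11, 65C35.

## 1 Introduction

### 1.1 Background and motivations

This paper asks how accurately $N$ particles can follow the solution $\pi_t$ of the Kushner–Stratonovich equation when the coefficients are only bounded and Lipschitz.

Crisan, Del Moral and Lyons [6] combined $M$ Euler steps with a genetic algorithm of size $N$. For bounded Lipschitz test functions they obtained a mean error of order

$$M^{-1/2}+\sqrt{M/N}.\tag{1}$$

Balancing the two terms gives their main result, the rate $N^{-1/4}$. For smooth scalar models they obtained $N^{-1/3}$.

Later work reached the Monte Carlo rate $N^{-1/2}$ by selecting less often or with less noise; see [7] and [1, Chapter 9]. Selection on fine time meshes is analysed in [4], and a multilevel filter for continuous observations is given in [12]. The sampling error in these works remains of Monte Carlo order.

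Faster rates are known in other settings. In discrete time, sequential quasi-Monte Carlo has error $o(N^{-1/2})$ [9]. Li, Wang, Deng and Liu [15] proved a mean square error $O(N^{-1-4/(p(p+4))})$ for a version of it in dimension $p>1$. Improving on [10], they also showed that one ordered stratified selection has variance $O(N^{-1-2/p})$. These results concern a fixed number of steps and are not stated uniformly in the mesh. Cubature with recombination [16] has high order, but it relies on smooth vector fields and derivative bounds for the semigroup. We know of no published particle filter proved to be faster than $N^{-1/2}$ under the hypotheses of [6].

We obtain the optimal rate $N^{-1/2-1/p}$, for $p\ge3$, under exactly those hypotheses. Each particle still makes Euler moves, but the moves are correlated so that their first order effects cancel locally.

Several ingredients have antecedents. Antithetic variables go back to [11]; they were used in particle filters in [3] and for coupled diffusions in [17]. Sorting a population before correlating its moves is the idea of [14, 9]. Our pairing rule does for variances what pivotal sampling [8] and tree-based branching [5] do for masses. The selection step is a weighted variant of the one in [10, 15], and the lower bounds follow Bakhvalov's method [2].

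The main difficulty is that cancellation between neighbours uses a second derivative of the backward solution. Without ellipticity this solution is in general only Lipschitz, and the particles may live on a Lebesgue null set. Lemma 2.2 replaces the missing derivative by an energy estimate that holds from every starting point, uniformly in $M$. It is related in spirit to Zhang's $L^2$-regularity theorem for backward equations [19].

Section 2 treats the discrete time model and the energy estimate. Section 3 describes the particle system and proves the upper and lower bounds.

### 1.2 Description of the model and statement of the results

The signal $X\in\mathbb R^p$ and the observation $Y\in\mathbb R^q$ solve

$$dX_t=a(X_t)\,dt+b(X_t)\,d\beta_t,\qquad dY_t=h(X_t)\,dt+d\beta'_t,\qquad t\in[0,1].$$

Here $Y_0=0$, $X_0$ has law $\nu$, and $(\beta,\beta')$ is a standard Brownian motion in $\mathbb R^m\times\mathbb R^q$ independent of $X_0$. The filter is $\pi_tf=E(f(X_t)\mid Y_s,\,s\le t)$. As in [6], we assume throughout:

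**(H)** The functions $a,b,h$ are bounded and Lipschitz, and $\int|x|^2\,\nu(dx)<\infty$.

We write $\|f\|$ for the supremum norm and $\|f\|_{BL}=\|f\|+\operatorname{Lip}(f)$.

The algorithm is defined in Section 3.1. It uses the observations at the times $t_j=j/M$, and it performs selections at a deterministic set $\mathcal R\subset\{1,\dots,M\}$ of $R\ge0$ steps. Each step costs $O(N\log N)$ operations. The $N$ initial particles are extracted, once and before any observation, from $MN$ independent draws from $\nu$. The algorithm does not depend on the test function.

Its output $\pi^{M,N}_t$ is a probability measure with at most $N$ atoms. One further selection, used only for output, gives an equally weighted empirical measure $\bar\pi^{M,N}_t$ of $N$ points, which is the type of output considered in [6].

**Theorem 1.1** *Assume (H). Let $\gamma=1/p$ if $p\ge3$, and let $\gamma\in(0,1/2)$ be arbitrary if $p\le2$. For all $M,N\ge1$, all $\mathcal R$ and all bounded Lipschitz $f$,*

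$$\sup_{t\in[0,1]}E\big|\pi_tf-\pi_t^{M,N}f\big|\le C\|f\|_{BL}\left(\frac1{\sqrt M}+\sqrt{\frac{R+1}{N}}\Big(\frac1{N^{\gamma}}+\frac1{\sqrt M}\Big)\right).\tag{2}$$

*In every dimension, the same bound holds for $\bar\pi^{M,N}_t$ with $\gamma=1/(p+2)$. The constant depends only on $\gamma$, the dimensions, the bounds and Lipschitz constants of $a,b,h$, and the second moment of $\nu$.*

For bounded $R$ and any $M\ge N^{1+2\gamma}$, the error is therefore $O(N^{-1/2-\gamma})$. The bound (2) improves on (1) even when a selection is made at every step.

**Theorem 1.2** *(a) Assume (H), and suppose that the law of $X_t$ is not singular with respect to Lebesgue measure. There is $c>0$ such that, for every $N$ and every random signed measure $\eta$ with at most $N$ atoms,*

$$\sup_{\|f\|_{BL}\le1}E|\pi_tf-\eta f|\ge cN^{-1/2-1/p}.$$

*(b) Let $a,b,h$ vanish. There are $c,C>0$, depending only on $p$, such that for every $N$ some initial law with second moment at most $C$ satisfies*

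$$\sup_{\|f\|_{BL}\le1}E|\pi_tf-\eta f|\ge cN^{-1/2-1/(p+2)}$$

*for every random measure of the form $\eta=N^{-1}\sum_{i=1}^N\delta_{y^i}$.*

## 2 The discrete time approximating model

Constants $C$ and $c$ may change from line to line. They never depend on $M$, $N$ or $\mathcal R$.

### 2.1 Formulation of the filtering problem

Put $Z_t=\exp\big(\int_0^th(X_s)\cdot dY_s-\frac12\int_0^t|h(X_s)|^2ds\big)$ and define $P_0$ by $dP=Z_1\,dP_0$. Under $P_0$ the signal keeps its law, and $Y$ is a Brownian motion independent of it. For every real $k$ we have $E_0(Z_t^k\mid X)\le C_k$. The random numbers used by the algorithm are independent of $(X,Y)$ under both measures.

Let $E_0^Y$ denote conditional expectation given $Y$. The Kallianpur–Striebel formula reads

$$\pi_tf=\rho_t(f)/\rho_t(1),\qquad\rho_t(f)=E_0^Y(f(X_t)Z_t).$$

To pass to normalized measures we use the following inequality, valid for nonzero finite positive measures:

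$$\mu(1)\left|\frac{\mu(f)}{\mu(1)}-\frac{\mu'(f)}{\mu'(1)}\right|\le|\mu(f)-\mu'(f)|+\|f\|\,|\mu(1)-\mu'(1)|.\tag{3}$$

### 2.2 Time discretization scheme

Let $\delta=1/M$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, and let $E_\zeta$ denote integration in $\zeta$ alone. Define

$$\Phi(x,\zeta)=x+\delta a(x)+\sqrt\delta\,b(x)\zeta,\qquad Kf(x)=E_\zeta f(\Phi(x,\zeta)),$$

$$g_j(x)=\exp\Big(h(x)\cdot(Y_{t_j}-Y_{t_{j-1}})-\tfrac\delta2|h(x)|^2\Big).$$

The discrete model of [6] is

$$\rho^M_0=\nu,\qquad\rho^M_{j+1}(f)=\rho^M_j(g_{j+1}Kf),\qquad\pi^M_j=\rho^M_j/\rho^M_j(1).$$

The next bound is classical ([13], [6, Theorem 2.3]). We recall the argument to show that its constant is uniform.

**Proposition 2.1** *For $n=\lfloor Mt\rfloor$ we have $E|\pi_tf-\pi^M_nf|\le C\|f\|_{BL}\sqrt\delta$. Moreover $E_0(\rho_n^M(1)^{-4})\le C$.*

**Proof.** Let $\bar X$ be the Euler chain started at $X_0$ and driven by $\beta$, and put $\bar Z_n=\prod_{j<n}g_{j+1}(\bar X_j)$. Then $\rho_n^M(f)=E_0^Y(f(\bar X_n)\bar Z_n)$. Every real power of $\bar Z_n$ has bounded expectation, so Jensen's inequality gives the second claim.

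The standard estimate $E|X_s-\bar X_{\lfloor Ms\rfloor}|^2\le C\delta$ gives $E_0|\log Z_t-\log\bar Z_n|^2\le C\delta$. Since $|e^x-e^y|\le(e^x+e^y)|x-y|$, we get $E_0|\rho_t(f)-\rho^M_n(f)|\le C\|f\|_{BL}\sqrt\delta$. Now apply (3) with $\mu=\rho_t$, noting that $\rho_t(1)$ is the density of $P$ with respect to $P_0$ on $\sigma(Y_s,s\le t)$. ∎

### 2.3 Energy estimates for the backward equation

Fix $n\le M$ and $f$ with $\|f\|_{BL}\le1$. Define

$$u_n=f,\qquad u_j=g_{j+1}Ku_{j+1}\quad(0\le j<n).$$

Then $\rho^M_n(f)=\nu(u_0)$, and $u_j$ depends only on the increments of $Y$ after $t_j$.

Write $\|\cdot\|_0$ for the $L^2(P_0)$ norm in the variable $Y$. For a function $F$ of $(Y,\zeta)$, put $\operatorname{Var}_\zeta F=E_\zeta\|F-E_\zeta F\|_0^2$. We split one Euler step into its constant, linear and higher Hermite components:

$$F_j(x,\zeta):=u_{j+1}(\Phi(x,\zeta))=Ku_{j+1}(x)+z_j(x)\cdot\zeta+H_j(x,\zeta),\tag{4}$$

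where $z_j(x)=E_\zeta(\zeta F_j(x,\zeta))$.

Let $V(x)=(1+|x|^2)^{1/2}$ and $\phi_r(x)=r^{-p}V(x/r)^{-p-3}$. We introduce the deterministic functions

$$S_j(x,y)=\operatorname{Var}_\zeta\big(F_j(x,\cdot)-F_j(y,\cdot)\big),$$

$$e_j^r(x)=\int\phi_r(y-x)S_j(x,y)\,dy,\qquad\Gamma_j(x)=E_\zeta\|H_j(x,\zeta)\|_0^2.$$

Bessel's inequality gives $\|z_j(x)-z_j(y)\|_0^2\le S_j(x,y)$. For a sequence $\chi=(\chi_j)_{j<n}$ of nonnegative measurable functions, set

$$[\chi]=\max_{j_0<n}\ \sup_x\ \sum_{j=j_0}^{n-1}K^{j-j_0}\chi_j(x).$$

**Lemma 2.2** *For all $j,x,y$,*

$$\|u_j(x)\|_0\le C,\qquad\|u_j(x)-u_j(y)\|_0\le C|x-y|,\qquad\|z_j(x)\|_0^2\le C\delta.\tag{5}$$

*For all $r>0$ and $s>p$,*

$$[e^r]\le Cr^2,\qquad\sum_{j<n}\int V(x)^{-s}e^r_j(x)\,dx\le C_sr^2.\tag{6}$$

*Finally,*

$$[\Gamma]\le C\delta.\tag{7}$$

**Proof.** We abbreviate $\Phi(x,\zeta)$ to $\Phi x$ and put $D_j(x,y)=\|u_j(x)-u_j(y)\|_0^2$.

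*Step 1: a two-point inequality.* The function $g=g_{j+1}$ is independent of $u_{j+1}$, and $E_0(g(x)g(y))=e^{\delta h(x)\cdot h(y)}$. Hence $E_0g(x)^2\le1+C\delta$, which gives the first bound in (5). The same formula gives

$$\big|E_0\big(g(x)(g(x)-g(y))\big)\big|\le C\delta|x-y|,\qquad E_0(g(x)-g(y))^2\le C\delta|x-y|^2.$$

Let $d=Ku_{j+1}(x)-Ku_{j+1}(y)$. Expanding the square of $g(x)d+(g(x)-g(y))Ku_{j+1}(y)$, we obtain

$$D_j(x,y)\le(1+C\delta)\|d\|_0^2+C\delta|x-y|^2.$$

Also $\|d\|_0^2=E_\zeta D_{j+1}(\Phi x,\Phi y)-S_j(x,y)$ and $E_\zeta|\Phi x-\Phi y|^2\le(1+C\delta)|x-y|^2$. Backward induction gives $D_j(x,y)\le C|x-y|^2$. It follows that $\|z_j(x)\|_0^2\le\operatorname{Var}_\zeta F_j(x,\cdot)\le C\delta$, so (5) is proved. Since $\|d\|_0\le C|x-y|$, we also have

$$S_j(x,y)\le E_\zeta D_{j+1}(\Phi x,\Phi y)-D_j(x,y)+C\delta|x-y|^2.\tag{8}$$

*Step 2: inserting a density.* Suppose that a function $\Lambda(\zeta)\ge0$ satisfies

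$$\Lambda(\zeta)\ge1+\sqrt\delta\,\ell\cdot\zeta-C\delta(1+|\zeta|^2),\qquad|\ell|\le C,\tag{9}$$

where $\ell$ does not depend on $\zeta$. We claim that

$$\tfrac12S_j(x,y)\le E_\zeta\big(\Lambda\,D_{j+1}(\Phi x,\Phi y)\big)-D_j(x,y)+C\delta|x-y|^2.\tag{10}$$

Put $F=F_j(x,\cdot)-F_j(y,\cdot)$. Then $E_\zeta F=d$ and

$$\|F\|_0^2=D_{j+1}(\Phi x,\Phi y)\le C(1+|\zeta|^2)|x-y|^2.$$

The last term of (9) therefore costs at most $C\delta|x-y|^2$. For the linear term, the Cauchy–Schwarz inequality gives

$$\big|E_\zeta(\zeta\|F\|_0^2)\big|=\big|E_\zeta\big(\zeta(\|F\|_0^2-\|d\|_0^2)\big)\big|\le C|x-y|\,S_j(x,y)^{1/2}.$$

This term thus costs at most $\frac12S_j(x,y)+C\delta|x-y|^2$, and (10) follows from (8).

*Step 3: change of variables.* Put $\lambda=\delta\operatorname{Lip}(a)+\sqrt\delta\operatorname{Lip}(b)|\zeta|$. When $\lambda\le\frac12$, the map $\Phi(\cdot,\zeta)$ is a bi-Lipschitz bijection of $\mathbb R^p$. For every $x$, and every $y$ at which $a$ and $b$ are differentiable, define

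$$\Lambda=1_{\{\lambda\le1/2\}}\,\frac{\phi_r(\Phi y-\Phi x)}{\phi_r(y-x)}\,\det\nabla\Phi(y).$$

We check (9). Write $v=(y-x)/r$ and $v+v'=(\Phi y-\Phi x)/r$, so that $|v'|\le\lambda|v|$. For $\lambda\le\frac12$,

$$\log\frac{V(v+v')}{V(v)}=\frac{v\cdot v'}{V(v)^2}+O(\lambda^2),\qquad\log\det\nabla\Phi(y)=\operatorname{tr}(\nabla\Phi(y)-I)+O(\lambda^2).$$

Thus $\log\Lambda=\sqrt\delta\,\ell\cdot\zeta+O(\delta(1+|\zeta|^2))$, with $\ell$ bounded uniformly in $x,y,r$. Now (9) follows from $\Lambda\ge1+\log\Lambda$. For $\lambda>\frac12$ we have $\delta(1+|\zeta|^2)\ge c$, so the right side of (9) is negative once its constant is large enough.

Let $W_j(x)=\int\phi_r(y-x)D_j(x,y)\,dy$. By (5), $0\le W_j\le Cr^2$. Integrate (10) against $\phi_r(y-x)\,dy$ and substitute $y'=\Phi y$. This gives, for every $x$,

$$\tfrac12e^r_j(x)\le KW_{j+1}(x)-W_j(x)+C\delta r^2.$$

Applying $K^{j-j_0}$ and summing over $j$ proves the first bound in (6).

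For the second bound, multiply $\Lambda$ by $(V(\Phi x)/V(x))^{-s}\det\nabla\Phi(x)$. Since $\log V$ has bounded first and second derivatives, the same expansion shows that (9) still holds, for almost every $(x,y)$. Integrate (10) against $V(x)^{-s}\phi_r(y-x)\,dx\,dy$ and change both variables:

$$\tfrac12\int V^{-s}e_j^r\le\int V^{-s}W_{j+1}-\int V^{-s}W_j+C\delta r^2.$$

Summing over $j$ completes the proof of (6).

*Step 4: the higher Hermite components.* Suppose first that $a,b,h,f$ are $C^1$. Then $u_{j+1}$ is $C^1$ with bounded gradient for each $Y$, and $\|\nabla u_{j+1}(x)\|_0\le C$ by (5). We have

$$\nabla_\zeta F_j=\sqrt\delta\,b(x)^*\nabla u_{j+1}(\Phi x),\qquad\nabla_xF_j=\nabla\Phi(x)^*\nabla u_{j+1}(\Phi x),$$

and the operator norm of $\nabla\Phi(x)-I$ is at most $\lambda$. In $\operatorname{Var}_\zeta\nabla_\zeta F_j$, the squared norm of the Hermite component of $F_j$ of degree $k\ge2$ is counted $k$ times. Therefore

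$$\Gamma_j(x)\le\operatorname{Var}_\zeta\nabla_\zeta F_j\le C\delta\big(\operatorname{Var}_\zeta\nabla_xF_j+\delta\big).$$

Substituting $y=x+rv$ in $e_j^r$ and using Fatou's lemma, we find

$$\liminf_{r\to0}r^{-2}e^r_j(x)\ge c\operatorname{Var}_\zeta\nabla_xF_j.$$

A second application of Fatou's lemma and (6) give (7).

In general, mollify $a,b,h,f$. Their bounds and Lipschitz constants do not increase. For fixed $M$, backward induction and (5) show that the corresponding $u_j$ converge in $\|\cdot\|_0$, uniformly in $x$. The bounded continuous functions $\Gamma_j$ then converge uniformly, and the Euler chains converge pathwise. Hence (7) passes to the limit. ∎

## 3 The interacting particle system

### 3.1 Description of the algorithm

Let $L=\lfloor p^{-1}\log_2N\rfloor$. For $0\le l\le L$, a *cube of level $l$* is a half-open dyadic cube of $\mathbb R^p$ with side $2^{-l}$. Choices left open below are made by a fixed measurable rule.

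**Pairing.** The input consists of points $x^1,\dots,x^N$ and weights $w^1,\dots,w^N>0$. Give particle $i$ the budget $v_i=(w^i)^2$. For $l=L,L-1,\dots,0$, carry out the following *stage $l$*.

> As long as some cube of level $l$ contains two particles $i\ne i'$ with positive budgets, record the pair $e=(i,i')$ and the number $s_e=\min(v_i,v_{i'})$, and subtract $s_e$ from both budgets.

Each pair exhausts a budget, so there are fewer than $N$ pairs. Let $I_l$ be the set of particles with positive budget after stage $l$. It contains at most one particle in each cube of level $l$.

Let $v_i$ now denote the final budgets. Draw independent standard Gaussian vectors $G_e$ and $G_i$ in $\mathbb R^m$, one for each pair and one for each particle, and set

$$\zeta^i=\frac1{w^i}\Big(\sum_{e=(i,\cdot)}\sqrt{s_e}\,G_e-\sum_{e=(\cdot,i)}\sqrt{s_e}\,G_e+\sqrt{v_i}\,G_i\Big).\tag{11}$$

The amounts spent by particle $i$ and its final budget add up to $(w^i)^2$. Each $\zeta^i$ is therefore a standard Gaussian vector.

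**Selection.** Let $\alpha\in\{0,1\}$, and let $\mu\ne0$ be a finitely supported positive measure. List its atoms so that those lying in any one cube, of any level $l\le L$, are consecutive. Divide $[0,1)$, in this order, into intervals with lengths proportional to $V(x)^\alpha\mu(\{x\})$.

Independently for $i=1,\dots,N$, draw a uniform point in $[\frac{i-1}N,\frac iN)$ and let $\xi^i$ be the atom whose interval contains it. Put

$$w^i=\frac{\mu(V^\alpha)}{V(\xi^i)^\alpha},\qquad\mathcal S_\alpha\mu=\frac1N\sum_iw^i\delta_{\xi^i}.$$

The random measure $\mathcal S_\alpha\mu$ has mean $\mu$, and $(\mathcal S_\alpha\mu)(V^\alpha)=\mu(V^\alpha)$. The choice $\alpha=1$ places more particles, with smaller weights, far from the origin.

**The particle system.** We write $\rho^N_j=N^{-1}\sum_iw^i_j\delta_{\xi^i_j}$.

- *Initialization.* Let $\nu_0$ be the empirical measure of $MN$ independent draws from $\nu$, and set $\rho_0^N=\mathcal S_1\nu_0$.
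- *Updating.* Set $\hat w^i_{j+1}=w^i_j\,g_{j+1}(\xi^i_j)$.
- *Prediction.* Apply the pairing to $(\xi_j^i,\hat w^i_{j+1})_i$ to obtain $(\zeta_j^i)_i$. Set $\hat\xi^i_{j+1}=\Phi(\xi^i_j,\zeta^i_j)$ and $\hat\rho^N_{j+1}=N^{-1}\sum_i\hat w^i_{j+1}\delta_{\hat\xi^i_{j+1}}$.
- *Selection.* If $j+1\in\mathcal R$, set $\rho^N_{j+1}=\mathcal S_1\hat\rho^N_{j+1}$. Otherwise keep the particles $(\hat\xi^i_{j+1},\hat w^i_{j+1})$.

For $n=\lfloor Mt\rfloor$, the outputs are

$$\pi_t^{M,N}=\rho^N_n/\rho_n^N(1),\qquad\bar\pi_t^{M,N}=\mathcal S_0\pi^{M,N}_t.$$

A pairing requires one sort and $L+1$ passes through the particles, and a selection requires one sort and one pass. This gives the cost announced in Section 1.2.

### 3.2 Error bounds and order of convergence

Choose $\theta\in(\frac2p,\frac3{p+1})$ if $p\ge3$, and $\theta=2\gamma$ if $p\le2$. In both cases $0<\theta<1$. Put

$$s=\frac3\theta-1>p,\qquad\kappa=\frac2{1-\theta},\qquad\tau_l=\frac{2^{lp}}N\le1.$$

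We have

$$2^{-L}+\sum_{l=0}^L2^{-l}\tau_l^{\theta/2}\le CN^{-\gamma},\tag{12}$$

because the geometric sum is dominated by its last term when $p\ge3$ and by its first term when $p\le2$. The weighted arithmetic–geometric mean inequality gives, for all $w>0$ and all $x$,

$$w^2\le\tau_l^{\theta-1}V(x)^{-s}+\tau_l^{\theta}\,(wV(x))^\kappa V(x).\tag{13}$$

We also use that $V$ varies by at most a constant factor on each cube.

#### 3.2.1 Quenched bounds for one transition

In the next two lemmas the input of the procedure is fixed.

**Lemma 3.1** *Let $(\zeta^i)$ be given by (11).*

*(i) For square integrable $\psi_i(\zeta^i)$, we have $\operatorname{Var}\sum_i\psi_i(\zeta^i)\le2\sum_i\operatorname{Var}\psi_i(\zeta^i)$.*

*(ii) If $z:\mathbb R^p\to\mathbb R^m$ is constant on each cube of level $l$, then*

$$E\Big|\sum_iw^iz(x^i)\cdot\zeta^i\Big|^2\le2\sum_{i\in I_l}(w^i)^2|z(x^i)|^2.$$

**Proof.** (i) Take the orthogonal Hoeffding decomposition of each $\psi_i(\zeta^i)$ with respect to the independent vectors $G_e,G_i$. Each vector enters at most two of the $\zeta^i$. The component indexed by a given nonempty set of vectors is therefore nonzero for at most two values of $i$. Apply $(x+y)^2\le2x^2+2y^2$ to each component.

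(ii) By (11), the left side equals

$$\sum_{e=(i,i')}s_e|z(x^i)-z(x^{i'})|^2+\sum_iv_i|z(x^i)|^2.$$

Pairs recorded at the stages $L,\dots,l$ contribute zero. The remaining nonzero terms involve only particles of $I_l$, and the coefficients involving particle $i$ add up to at most $(w^i)^2$. ∎

**Lemma 3.2** *Let $u$ be a map from $\mathbb R^p$ into a Hilbert space, bounded by $1$ and $1$-Lipschitz. Then*

$$E\|(\mathcal S_1\mu)(u)-\mu(u)\|^2\le CN^{-1-2\gamma}\mu(V)\mu(V^2),$$

$$E\|(\mathcal S_0\mu)(u)-\mu(u)\|^2\le CN^{-1-2/(p+2)}\mu(1)\mu(V^2).$$

**Proof.** Let $\mu_i$ be the law of $\xi^i$ and let $\tilde\mu=V^\alpha\mu/\mu(V^\alpha)$, so that $\sum_i\mu_i=N\tilde\mu$. The left side equals

$$N^{-2}\mu(V^\alpha)^2\sum_i\operatorname{Var}_{\mu_i}(uV^{-\alpha}).$$

The $i$-th variance is at most $\mu_i(V^{-2\alpha})$. It is at most $C4^{-l}\mu_i(V^{-2\alpha})$ if $\mu_i$ is carried by one cube of level $l$.

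Let $\sigma_l$ be the sum of those $\mu_i$ that are not carried by one cube of level $l$. Classifying each $i$ by the smallest such $l$, if there is one, gives

$$\sum_i\operatorname{Var}_{\mu_i}(uV^{-\alpha})\le CN4^{-L}+C\sum_{l=0}^L4^{-l}\sigma_l(V^{-2\alpha}).$$

Clearly $\sigma_l\le N\tilde\mu$. A cube $Q$ of level $l$ corresponds to one subinterval of $[0,1)$, and at most two strata straddle its endpoints. Hence $\sigma_l(Q)\le2$.

For $\alpha=1$, use (13) with $w=1/V(x)$, together with $\sigma_l(V^{-s})\le C2^{lp}$. This gives $\sigma_l(V^{-2})\le CN\tau_l^\theta\tilde\mu(V)$, and (12) yields the first bound.

For $\alpha=0$, split the space at radius $\varrho=\tau_l^{-1/(p+2)}\ge1$:

$$\sigma_l(1)\le C\varrho^p2^{lp}+N\varrho^{-2}\tilde\mu(V^2)\le CN\tau_l^{2/(p+2)}\tilde\mu(V^2).$$

Since $\sum_l4^{-l}2^{2lp/(p+2)}<\infty$ and $4^{-L}\le4N^{-2/p}$, the second bound follows. ∎

#### 3.2.2 Order of convergence

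Write $E'$ for $E_0(\,\cdot\mid\nu_0)$. Let $\mathcal F_j$ be generated by $\nu_0$, the observations up to $t_j$ and the random numbers used up to step $j$.

Multiplying $\nu_0$ by a positive constant multiplies all weights by that constant and changes no position. In the proofs we may therefore rescale $\nu_0$ so that $\nu_0(V)=1$. We then write $B=\nu_0(V^2)\ge1$.

**Lemma 3.3** *Suppose that $\nu_0(V)=1$. For every integer $k\ge1$,*

$$E'\big(\rho^N_j(V)^{k-1}\rho^N_j(V^2)\big)\le C_kB,\tag{14}$$

*and the same holds for $\hat\rho^N_j$. For every real $k\ge1$ and every deterministic nonnegative sequence $\chi$,*

$$\sum_{j<n}\sum_iE'\Big(\big(\hat w^i_{j+1}V(\xi^i_j)\big)^kV(\xi_j^i)\,\chi_j(\xi^i_j)\Big)\le C_k(R+1)BN\,[\chi].\tag{15}$$

**Proof.** A selection leaves the integral of $V$ unchanged and preserves the integral of $V^2$ in conditional mean. It therefore does not change the left side of (14), which equals $B$ for $j=0$.

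Next, work conditionally on $\mathcal F_j$. Say that $U$ is *near one* if $U-1$ has mean $O(\delta)$ and has $L^r$ norm $O(\sqrt\delta)$ for every finite $r$. Convex combinations preserve this property with the same constants. Products of a fixed number of factors also preserve it, even without independence, because

$$UU'-1=(U-1)+(U'-1)+(U-1)(U'-1).$$

The variable $g_{j+1}(\xi_j^i)$ is near one. So is $V(\hat\xi^i_{j+1})/V(\xi^i_j)$, since $V\ge1$ has bounded first and second derivatives. It follows that

$$\big(\hat\rho^N_{j+1}(V)/\rho^N_j(V)\big)^{k-1}\;\hat\rho^N_{j+1}(V^2)/\rho^N_j(V^2)$$

is near one. Each step thus multiplies the left side of (14) by at most $1+C_k\delta$, which proves (14).

For (15) we may take $k$ to be an integer, since $x^k\le x+x^{\lceil k\rceil}$. By conditioning on $\mathcal F_j$ we may also replace $\hat w_{j+1}^i$ by $w_j^i$.

Cut $\{0,\dots,n-1\}$ into at most $R+1$ blocks, starting a new block at each element of $\mathcal R$. Fix a block $\{j_0,\dots,j_1\}$ and an index $i$. On this block, and with respect to $(\mathcal F_j)$, the process $\xi^i$ is a Markov chain with kernel $K$ and $w^i$ is a martingale. Put

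$$A_j=\max_{j_0\le j'\le j}(w^i_{j'})^kV(\xi^i_{j'})^{k+1},\qquad A_{j_0-1}=0.$$

Summation by parts and the Markov property give

$$E'\sum_{j=j_0}^{j_1}A_j\chi_j(\xi_j^i)=\sum_{j=j_0}^{j_1}E'\Big((A_j-A_{j-1})\sum_{j'=j}^{j_1}K^{j'-j}\chi_{j'}(\xi^i_j)\Big)\le[\chi]\,E'A_{j_1}.$$

By Doob's and Burkholder's inequalities, $\max_jw^i_j/w^i_{j_0}$ and $\max_j|\xi^i_j-\xi^i_{j_0}|$ have bounded moments of every order given $\mathcal F_{j_0}$. Since $V(x+y)\le V(x)(1+|y|)$, we get $E'A_{j_1}\le C_kE'A_{j_0}$.

At time $j_0$ all the products $w^iV(\xi^i)$ equal $\rho^N_{j_0}(V)$. The sum of $A_{j_0}$ over $i$ is therefore $N\rho^N_{j_0}(V)^{k-1}\rho^N_{j_0}(V^2)$. Apply (14) and add up the blocks. ∎

**Theorem 3.4** *Assume (H), and let $\gamma$ be as in Theorem 1.1. For $n\le M$ and $\|f\|_{BL}\le1$,*

$$E'\big|\rho^N_n(f)-\nu_0(u_0)\big|^2\le C\,\nu_0(V)\,\nu_0(V^2)\,\frac{R+1}N\,\big(N^{-2\gamma}+\delta\big).$$

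**Proof.** Both sides are homogeneous of degree two in $\nu_0$, so we assume $\nu_0(V)=1$. Given $Y$ and $\nu_0$, the sequence

$$\nu_0(u_0),\ \rho^N_0(u_0),\ \hat\rho^N_1(u_1),\ \rho^N_1(u_1),\ \dots,\ \rho^N_n(u_n)$$

is a martingale. It suffices to add the second moments of its increments.

Under $P_0$, the function $u_j$ is independent of $\mathcal F_j$. In particular, $z_j$ and $H_j$ are independent of $\mathcal F_{j+1}$. In each increment we may therefore integrate the future observations separately, which replaces absolute values of these functions by their norms $\|\cdot\|_0$.

*Selections.* There are at most $R+1$ of them, including the initial one. By (5), Lemma 3.2 and (14) with $k=2$, each contributes at most $CBN^{-1-2\gamma}$.

*Predictions.* Let $z_j^l(x)$ be the Lebesgue average of $z_j$ over the cube of level $l$ containing $x$, and put $z_j^{-1}=0$. For $y$ in this cube and $r=2^{-l}$ we have $\phi_r(y-x)\ge cr^{-p}$. Jensen's inequality then gives

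$$\|z_j(x)-z^l_j(x)\|_0^2\le Ce_j^{2^{-l}}(x)\qquad\text{for every }x.\tag{16}$$

By (4),

$$N\big(\hat\rho^N_{j+1}(u_{j+1})-\rho^N_j(u_j)\big)=T_j+\sum_{l=0}^LT^l_j,$$

where

$$T_j=\sum_i\hat w^i_{j+1}\Big(H_j(\xi^i_j,\zeta^i_j)+(z_j-z_j^L)(\xi_j^i)\cdot\zeta^i_j\Big),$$

$$T^l_j=\sum_i\hat w^i_{j+1}\,(z^l_j-z^{l-1}_j)(\xi^i_j)\cdot\zeta_j^i.$$

Apply Lemma 3.1(i) and (16) to $T_j$, and then (15) with $k=2$. In view of (6) and (7), this gives

$$\sum_jE'T_j^2\le C(R+1)BN\,(\delta+4^{-L}).\tag{17}$$

Now fix $l$ and put $\chi_j=\|z_j^l-z_j^{l-1}\|_0^2$. By (16) and (6) when $l\ge1$, and by (5) when $l=0$,

$$[\chi]\le C4^{-l},\qquad\sum_j\int V^{-s}\chi_j\le C4^{-l}.$$

The function $\chi_j$ is constant on cubes of level $l$, and the set $I_l$ of the pairing at step $j$ has at most one particle in each of them. Whatever the configuration,

$$\sum_{i\in I_l}V(\xi^i_j)^{-s}\chi_j(\xi^i_j)\le C2^{lp}\int V^{-s}\chi_j.$$

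Apply Lemma 3.1(ii) to $T_j^l$ and bound each squared weight by (13). The first resulting term is controlled by the last display, and the second by (15) with $k=\kappa$. Thus

$$\sum_jE'(T^l_j)^2\le C4^{-l}\big(\tau_l^{\theta-1}2^{lp}+\tau_l^\theta(R+1)BN\big)\le C(R+1)BN\,4^{-l}\tau_l^\theta.\tag{18}$$

By Minkowski's inequality, (17) and (18), the predictions contribute in total at most

$$C\,\frac{(R+1)B}N\Big(\sqrt\delta+2^{-L}+\sum_{l=0}^L2^{-l}\tau_l^{\theta/2}\Big)^2.$$

The theorem follows from (12). ∎

**Proof of Theorem 1.1.** Let $\|f\|_{BL}\le1$, $n=\lfloor Mt\rfloor$ and $\Theta=Z_1/\rho_n^M(1)$. By Proposition 2.1, $E_0\Theta^2\le C$. Since $\Theta$ is independent of $\nu_0$, every random variable $U$ satisfies

$$E_0(\Theta|U|)\le C\,E_0\big((E'U^2)^{1/2}\big).\tag{19}$$

We apply this to both terms of

$$\rho_n^N(f)-\rho_n^M(f)=\big(\rho^N_n(f)-\nu_0(u_0)\big)+(\nu_0-\nu)(u_0).$$

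The second term has second moment at most $C/(MN)$, by (5). For the first term we use Theorem 3.4 and

$$E_0\big((\nu_0(V)\nu_0(V^2))^{1/2}\big)\le E_0\,\nu_0(V^2)=\nu(V^2).$$

The same estimates hold for the test function $1$. Inequality (3) with $\mu=\rho^M_n$ now gives

$$E\big|\pi^M_nf-\pi_t^{M,N}f\big|\le C\sqrt{\frac{R+1}N}\,\big(N^{-\gamma}+M^{-1/2}\big).\tag{20}$$

Together with Proposition 2.1, this proves (2).

The measure $\bar\pi_t^{M,N}$ is the normalization of $\mathcal S_0\rho^N_n$. By Lemma 3.2 and (14),

$$E'\big|(\mathcal S_0\rho_n^N)(f)-\rho^N_n(f)\big|^2\le C\,\nu_0(V)\nu_0(V^2)\,N^{-1-2/(p+2)}.$$

Add this third term to the decomposition, take $\gamma\ge1/(p+2)$, and use (19) and (3) again. ∎

**Remark 3.5** Estimate (20) can be combined with any sharper bound for the same discrete model. Suppose that $E|\pi_{t_n}f-\pi^M_nf|\le C/M$ at the mesh times. This is the first order estimate that [6] takes from Picard [18] for smooth scalar models. Since $(MN)^{-1/2}\le M^{-1}+N^{-1}$, the total error at those times is then $O(M^{-1}+N^{-1/2-\gamma})$ for bounded $R$. For $p=1$, the choice $M=N$ already replaces the rate $N^{-1/3}$ of [6] by $N^{-1+\varepsilon}$.

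#### 3.2.3 Lower bounds

**Proof of Theorem 1.2.** Let $\psi_1,\dots,\psi_J$ be $1$-Lipschitz functions with values in $[0,1]$, such that the sets $\{\psi_i>0\}$ are disjoint. Every signed sum of them has norm $\|\cdot\|_{BL}$ at most $2$. Averaging over independent signs and applying Khintchine's inequality, we get

$$\sup_{\|f\|_{BL}\le1}E|\pi_tf-\eta f|\ge c\,E\Big(\sum_i(\pi_t\psi_i-\eta\psi_i)^2\Big)^{1/2}.\tag{21}$$

(a) The law of $X_t$ dominates a positive multiple of Lebesgue measure on some bounded set $A$ of positive measure. By the Lebesgue differentiation theorem, for all small dyadic $r$, at least $cr^{-p}$ dyadic cubes of side $r$ have half or more of their volume in $A$.

Choose $r$ of order $N^{-1/p}$ so that there are $2N$ such cubes $Q_i$, and put $\psi_i(x)=\operatorname{dist}(x,Q_i^c)$. Then $E\psi_i(X_t)\ge cr^{p+1}$. The Cauchy–Schwarz inequality gives

$$\pi_t\psi_i\ge\frac{E\psi_i(X_t)}{U_i},\qquad U_i=\rho_t(1)\,\frac{E_0^Y(\psi_i(X_t)Z_t^{-1})}{E\psi_i(X_t)}.$$

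The bounds $E_0(Z_t^k\mid X)\le C_k$, with Jensen's and Hölder's inequalities, show that $EU_i^2\le C$.

At least $N$ of the cubes contain no atom of $\eta$. The sum of $U_i^{-2}$ over these cubes is at least $N^2/\sum_{i\le2N}U_i^2$. By Jensen's inequality, the right side of (21) is therefore at least

$$cr^{p+1}N\Big(\sum_{i\le2N}EU_i^2\Big)^{-1/2}\ge cN^{-1/2-1/p}.$$

(b) Here $\pi_t=\nu$. Let $J=\lfloor N^{p/(p+2)}\rfloor$, and choose distinct points $x_1,\dots,x_J\in4\mathbb Z^p\setminus\{0\}$ with $|x_i|\le CJ^{1/p}$. Let $\nu$ give mass $1/(2N)$ to each of them and the remaining mass to $0$. Its second moment is at most $CJ^{1+2/p}/N\le C$.

Consider the two families

$$\psi_i(x)=(1-|x-x_i|)_+,\qquad\psi'_i(x)=\min\big(1,(2-|x-x_i|)_+\big).$$

We have $\nu\psi_i=\nu\psi_i'=1/(2N)$. If $\eta$ has no atom within distance $1$ of $x_i$, then $\eta\psi_i=0$. Otherwise $\eta\psi'_i\ge1/N$. Hence

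$$\sum_i(\nu\psi_i-\eta\psi_i)^2+\sum_i(\nu\psi'_i-\eta\psi'_i)^2\ge\frac J{4N^2}.$$

Adding (21) for the two families gives the lower bound $c\sqrt J/N\ge cN^{-1/2-1/(p+2)}$. ∎

## Concluding remarks

Under the hypotheses of [6] and for $p\ge3$, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2p/(p+2)})$ particles, and in general this many are needed. The bound (1) asks for $\varepsilon^{-4}$ particles, and the Monte Carlo rate for $\varepsilon^{-2}$.

The optimality statements concern the number of atoms. We have not improved the time discretization term, and we do not claim that the total number of operations is optimal; multilevel estimators may use fewer. The horizon is fixed, as in [6].

For weighted particles in low dimension our bounds do not meet. They differ by a factor $N^\varepsilon$ when $p=2$. When $p=1$, the upper bound is $N^{-1+\varepsilon}$ and the lower bound is $N^{-3/2}$.
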